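# Column partition with the optimal number of parts, up to an additive constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf G$ be a positive semidefinite matrix with diagonal entries at least $1$ and norm at most $B$. We show that for every integer $r\ge B+C$, where $C$ is an absolute constant, its indices can be split into $r$ sets on each of which the smallest eigenvalue is at least $(1-B/r)^2/3200$. Fewer than $B$ sets do not suffice in general, and the eigenvalue bound has the optimal order. The best earlier result needs about $2B$ sets. It follows that, in the spectral norm, partitioning the columns of a matrix costs only a bounded number of extra parts compared with selecting one subset. It also follows that every $B$-Bessel sequence of unit vectors is a union of $B+O(1)$ Riesz sequences.

## 1. Problem setup

### 1.1 The column partition problem

Column subset selection looks for one set of columns that can be discarded with little loss. The following problem of Cai, Xu and Xu [7] asks for $r$ such sets which together contain every column.

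> **The column partition problem.** For $\mathbf A\in\mathbb R^{n\times d}$ and $S\subset[d]$, put
> $$\operatorname{err}(S):=\|\mathbf A-\mathbf A_{S^C}\mathbf A_{S^C}^\dagger\mathbf A\|_2^2 .$$
> Given $r\ge2$, find a partition $S_1\sqcup\dots\sqcup S_r=[d]$ for which $\max_a\operatorname{err}(S_a)$ is small.

Empty parts are allowed. Suppose that $\mathbf A$ has rank $d$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\mathbf A^{\mathrm T}\mathbf A$, and let $\alpha$ be the largest squared distance from a column to the span of the others. We assume $\alpha<\lambda_1$, since otherwise no partition beats the trivial bound $\|\mathbf A\|_2^2$. Set
$$\beta:=\frac{\lambda_d^{-1}-\alpha^{-1}}{\lambda_d^{-1}-\lambda_1^{-1}},\qquad B:=\frac1{1-\beta},\qquad c_{\mathbf A}:=\frac{\|\mathbf A\|_2^2}{\alpha}-1. \tag{1}$$

### 1.2 Historical background

- **One subset.** Suppose that the distances above are all equal and that $r$ divides $d$. The selection theorem of [6, 7] shows that, for $r>B$, some set $S$ of size $d/r$ satisfies
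$$\operatorname{err}(S)\le\frac{\|\mathbf A\|_2^2}{1+c_{\mathbf A}\gamma_r},\qquad \gamma_r:=\Big(\sqrt{1-\tfrac1r}-\sqrt{\tfrac{B-1}r}\Big)^2 . \tag{2}$$
- **A partition.** The partition theorem of [7] is nontrivial only when $\beta<(1-1/r)^2$, that is, when $r>B+\sqrt{B(B-1)}$.
- **The Feichtinger problem.** The same question appears in frame theory: into how many Riesz sequences can unit vectors with Bessel bound $B$ be split? The theorem of Marcus, Spielman and Srivastava [15] gives $O(B^2)$. Bownik, Casazza, Marcus and Speegle [5] obtained $O(B)$. The paving theorem of Leake and Ravichandran [13] allows every $r>B+\sqrt{B(B-1)}$. To our knowledge this is the best published bound. Later work includes selector versions [4, 9] and polynomial-time algorithms [12].
- **Linear independence.** By the Rado–Horn theorem, $\lceil B\rceil$ linearly independent sets suffice (see [2]). This gives no spectral bound, and for integer $B\ge 2$ no dimension-free bound holds with $r=B$ [8].

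So the known bounds need about twice as many parts for a partition as for a single subset. We show that the true overhead is at most an additive constant.

## 2. Our contributions

### 2.1 Our first result

We write $\mathbf G(S)$ for the principal submatrix of $\mathbf G$ indexed by $S$. If $\mathbf A$ has rank $d$, the Schur complement formula gives
$$\operatorname{err}(S)=1\big/\lambda_{\min}\big((\mathbf A^{\mathrm T}\mathbf A)^{-1}(S)\big). \tag{3}$$
We therefore look for partitions whose principal submatrices are bounded below.

Let $\mathbf C_0,\dots,\mathbf C_k$ be Hermitian $d\times d$ matrices, and let $\omega_0,\dots,\omega_k>0$. To each ordered partition $\mathcal S=(S_0,\dots,S_k)$ of $[d]$ we attach the polynomial
$$p_{\mathcal S}(x):=\prod_{a=0}^k\omega_a^{|S_a|}\det[x\mathbf I-\mathbf C_a(S_a)].$$
The first lemma is a weighted form of the interlacing statement in [13].

**Lemma 1.** *The sum $\sum_{\mathcal S}p_{\mathcal S}$ is real-rooted, and some partition $\hat{\mathcal S}$ satisfies $\operatorname{maxroot}p_{\hat{\mathcal S}}\le\operatorname{maxroot}\sum_{\mathcal S}p_{\mathcal S}$.*

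The main work is the following root estimate.

**Lemma 2.** *There is an absolute constant $s_0\in\mathbb N$ with the following property. Let $\mathbf V\in\mathbb C^{m\times d}$ have unit columns, let $R>\max\{\|\mathbf V\|_2^2,s_0\}$ be an integer, and let $\theta\ge0$. Put*
$$k:=R-s_0,\qquad \kappa:=8(s_0+3+k\theta),\qquad \mathbf H:=\mathbf V^*(\mathbf I-\mathbf V\mathbf V^*/R)^{-1}\mathbf V .$$
*Take $\mathbf C_0=\mathbf V^*\mathbf V-\kappa\mathbf I$ and $\omega_0=\frac18$. For $1\le a\le k$, take $\mathbf C_a=\theta\mathbf I-\mathbf H$ and $\omega_a=1$. Then $\operatorname{maxroot}\sum_{\mathcal S}p_{\mathcal S}<0$.*

**Theorem A.** *There is an absolute constant $C$ with the following property. Let $\mathbf G\in\mathbb C^{d\times d}$ be positive semidefinite, with diagonal entries at least $1$ and $\|\mathbf G\|_2\le B$. For every integer $r\ge B+C$ there is a partition $S_1\sqcup\dots\sqcup S_r=[d]$ such that*
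$$\mathbf G(S_a)\succeq\frac1{3200}\Big(1-\frac Br\Big)^2\,\mathbf I\qquad\text{for all }a\in[r].$$

- The number of parts is optimal up to the additive constant $C$. For $B\ge2$ the eigenvalue bound is optimal up to an absolute factor. Both facts are proved in Proposition 10.
- A diagonal argument extends the theorem to infinite sequences. Hence **every $B$-Bessel sequence of unit vectors is a union of $\lceil B+C\rceil$ Riesz sequences**, with lower Riesz bounds $\Omega(B^{-2})$.
- The constant $C$ is effective but large, so [13] remains better for small $B$. We do not determine the best $C$, and we do not give a polynomial-time algorithm.

### 2.2 Our second result

Up to a constant factor in $\gamma_r$, the one-subset bound (2) holds for all parts of a partition at once. There is also a bound for matrices of any rank.

**Theorem B.** *Let $\mathbf A=[\mathbf a_1,\dots,\mathbf a_d]\in\mathbb R^{n\times d}$, and let $C$ be as in Theorem A.*

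*(i) Suppose that $\mathbf A$ has rank $d$, with the notation (1). For every integer $r\ge\frac1{1-\beta}+C$, some $r$-partition satisfies*
$$\max_a\operatorname{err}(S_a)\le\frac{\|\mathbf A\|_2^2}{1+c_{\mathbf A}\gamma_r/6400}.$$

*(ii) Let $\mathbf A$ have any rank. For $\nu>0$, let $\tau:=\max_j\mathbf a_j^{\mathrm T}(\mathbf A\mathbf A^{\mathrm T}+\nu\mathbf I)^{-1}\mathbf a_j$ be the largest ridge leverage score, and put $B_\nu:=1/(1-\tau)$. For every integer $r\ge B_\nu+C$, some $r$-partition satisfies*
$$\max_a\operatorname{err}(S_a)\le\frac{3200\,\nu B_\nu}{(1-B_\nu/r)^2}.$$

### 2.3 Overview of the proof

The barrier method of [15] treats one column at a time. We instead add one *part* at a time. Adding a part applies a determinantal differential operator $q(\partial)$ to a real stable polynomial.

The inverse of $q(\partial)$ is an average over Gaussian shifts. We track a concave potential, so Jensen's inequality suggests that each new part moves the barrier by exactly one unit. This is not yet a proof, because Gaussian shifts leave the region where the polynomial is positive.

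We therefore continue the polynomial exponentially below a cutoff. When $s$ units remain, this loses only $O(s^{-3/2})$ of a unit. These losses are summable, which is why $C$ is a constant. The columns left over at the end form the part $S_0$, and we split it using [13].

## 3. Preliminaries

We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_J$ for the indicator vector of $J$, and $z^J=\prod_{i\in J}z_i$. Inequalities between vectors are coordinatewise.

### 3.1 Real stable polynomials

A real polynomial is *real stable* if it does not vanish when all variables lie in the open upper half-plane. We use the following standard facts [3, 14, 15].

- If $\mathbf C$ is Hermitian and $\mathbf A_i\succeq0$, then $\det[\mathbf C+\sum w_i\mathbf A_i]$ and $\det[\mathbf I+\mathbf C\operatorname{diag}(w)]$ are real stable or zero.
- The class of polynomials that are real stable or zero is closed under products, real specialization and $p(w)\mapsto p(-w)$. It is also closed under $\partial_i$, under $c+\partial_i$ for $c\in\mathbb R$, and under $1-c\,\partial_i\partial_j$ for $c\ge0$.
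- If $p$ is real stable, then $\sigma p-\partial_ip$ and $\sigma\partial_ip+p$ are real stable in $(w,\sigma)$.
- If $p_{00}+p_{10}w_1+p_{01}w_2+p_{11}w_1w_2$ is real stable, then $p_{10}p_{01}\ge p_{00}p_{11}$.

Let $\operatorname{Ab}(p):=\{w:\ p(w')>0\text{ for all }w'\ge w\}$ be the set of points *above the roots* of $p$. For real stable $p$ this set is open and convex. Indeed, when it is nonempty it is a slice of a hyperbolicity cone of the homogenization of $p$ [3, 10].

**Lemma 3.** *Let $\sigma P(w)+Q(w)$ be real stable in $(w,\sigma)$, where $w=(w_1,\dots,w_N)$ and $P\not\equiv0$. Put $h=Q/P$.*

*(a) $\partial_ih\ge0$ at every real point where $P\ne0$.*

*(b) If $P>0$ on an orthant $w^0+(0,\infty)^N$, then $h$ is concave there.*

*(c) If $P,Q>0$ on $(-1,1)^N$, then $\sum_i\partial_ih(0)\le2h(0)$, and for $\|w\|_\infty\le\frac12$,*
$$|h(w)-h(0)-\langle\nabla h(0),w\rangle|\le4h(0)\|w\|_\infty^2 .$$

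*Proof.* (a) Stability gives $\operatorname{Im}h\ge0$ when all $w_i$ lie in the upper half-plane. Expand $h(w+\mathrm i\epsilon u)$ to first order in $\epsilon$, for $u>0$.

(b) Let $w$ lie in the orthant. By (a), the point $(w,\sigma)$ is above the roots of $\sigma P+Q$ exactly when $\sigma>-h(w)$. The set of such points is convex.

(c) Substitute $w_i=(\xi_i-1)/(\xi_i+1)$ and clear denominators. This substitution preserves the upper half-plane. By (b), the function $\tilde h(\xi):=h(w)$ is positive and concave on $(0,\infty)^N$. The polynomial $\sigma Q(-w)+P(-w)$ is also real stable, so $\xi\mapsto1/\tilde h(1/\xi)$ is concave too.

Put $h_0=h(0)$ and $\pi=\nabla\tilde h(\mathbf 1)=\frac12\nabla h(0)\ge0$. The two tangent planes at $\mathbf 1$ give
$$\tilde h(\xi)\le h_0+\sum_i\pi_i(\xi_i-1),\qquad \frac1{\tilde h(\xi)}\le\frac1{h_0}+\frac1{h_0^2}\sum_i\pi_i\Big(\frac1{\xi_i}-1\Big).$$
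Letting $\xi\to0$ in the first inequality gives $\sum\pi_i\le h_0$. Since $h\ge2h_0-h_0^2/h$, the two inequalities yield
$$\sum_i\pi_i\frac{2w_i}{1+w_i}\le h(w)-h_0\le\sum_i\pi_i\frac{2w_i}{1-w_i}.$$
The claim follows. ∎

The barrier functions of a real stable $p$ are $\Phi^i_p:=\partial_ip/p$. On $\operatorname{Ab}(p)$, the value $\Phi^i_p$ is the sum of the reciprocal distances to the roots in direction $i$. Together with Lemma 3, this gives three properties on $\operatorname{Ab}(p)$.

- **(B1)** $\Phi_p^i$ is nonnegative. It is nonincreasing and convex along nonnegative directions.
- **(B2)** Unless $\Phi_p^i$ vanishes identically, it is positive and $1/\Phi_p^i$ is concave along nonnegative directions.
- **(B3)** If $w\in\operatorname{Ab}(p)$, $\varphi>0$ and $\varphi\,\Phi^i_p(w)<1$, then $w-\varphi\mathbf e_i\in\operatorname{Ab}(p)$.

We call a polynomial in $z$, $y$ and possibly $\sigma$ *twisted* if the substitution $y\mapsto-y$ makes it real stable. The operators $1+\partial_{z_i}\partial_{y_i}$ preserve this property. For multi-affine $q$ we have
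$$q(\partial)f(z)=\prod_i(1+\partial_{z_i}\partial_{y_i})\,[f(z)q(y)]\Big|_{y=0}. \tag{4}$$
Hence $q(\partial)f$ is real stable or zero whenever $q$ and $f$ are real stable.

### 3.2 A Gaussian inversion formula

The next lemma rests on the classical representation of a reciprocal determinant as a Gaussian integral (see, for example, [16]).

**Lemma 4.** *Let $\mathbf X\succ0$, let $\mathbf v_1,\dots,\mathbf v_N\in\mathbb C^m$ be nonzero, and put*
$$q(y)=\det\Big[\mathbf X+\sum_i y_i\mathbf v_i\mathbf v_i^*\Big],\qquad \zeta_i(\mathbf x)=|\mathbf v_i^*\mathbf x|^2 .$$
*Let $f$ be a finite sum of products $\prod_if_i(u_i)$. Assume that each $f_i$ is bounded, continuous and piecewise $C^1$ on $(-\infty,a_i]$, with bounded derivative. Then*
$$f(a)=\pi^{-m}\int_{\mathbb C^m}\big(q(\partial)f\big)(a-\zeta(\mathbf x))\,e^{-\mathbf x^*\mathbf X\mathbf x}\,d\mathbf x .$$

*Proof.* For $f(u)=e^{\mathrm i\langle\omega,u\rangle}$ the claim is the identity
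$$\pi^{-m}\int e^{-\mathbf x^*\mathbf X\mathbf x-\mathrm i\langle\omega,\zeta(\mathbf x)\rangle}d\mathbf x=1/q(\mathrm i\omega).$$
Fourier inversion gives the claim for smooth compactly supported $f$.

In general, extend each $f_i$ by a constant, then cut off and mollify. Since $q$ is multi-affine, only the $f_i$ and their first derivatives occur. Each $\zeta_i$ takes any given value only on a null set, so dominated convergence applies. ∎

### 3.3 A leave-one-out barrier

In the next lemma, the barrier in direction $j$ is evaluated with the $j$-th variable already at its final value.

**Lemma 5.** *Let $p(u_1,\dots,u_d)$ be real stable. Let $\varphi,\Lambda,z_1,\dots,z_d>0$ satisfy $\varphi(\Lambda+z_i)\le1$ for all $i$. Suppose that for every $j$ the point $\varphi(\mathbf 1-\mathbf e_j)$ lies in $\operatorname{Ab}(p)$, and that $\Phi^j_p\le\Lambda$ there.*

*Put $p_I=\prod_{i\in I}(z_i+\partial_i)p$. Then for all $I\subset[d]$ and $j\notin I$, the point $\varphi\mathbf 1_{[d]\setminus(I\cup\{j\})}$ lies in $\operatorname{Ab}(p_I)$, and $\Phi^j_{p_I}\le\Lambda$ there. In particular, $p_{[d]}(0)>0$.*

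*Proof.* We induct on $|I|$. Let $i,j\notin I$ be distinct. Put $P=p_I$ and $u=\varphi\mathbf 1_{[d]\setminus(I\cup\{i,j\})}$.

By the induction hypothesis and (B3), both points $u\pm\varphi(\mathbf e_i-\mathbf e_j)$ lie in $\operatorname{Ab}(P)$. By convexity $u\in\operatorname{Ab}(P)$. Hence $u$ is also above the roots of $p_{I\cup\{i\}}=(z_i+\Phi^i_P)P$.

Put $a=\Phi_P^i(u)$, $b=\Phi_P^j(u)$ and $c=-\partial_i\partial_j\log P(u)\ge0$. We must show that
$$\Phi^j_{p_{I\cup\{i\}}}(u)=b-\frac{c}{z_i+a}\le\Lambda .$$
We may assume $b>\Lambda$. By (B2),
$$\frac1\Lambda\le\frac1{\Phi^j_P(u+\varphi\mathbf e_i)}\le\frac1b+\frac{\varphi c}{b^2}.$$
Thus $\varphi\Lambda c\ge b(b-\Lambda)$. By symmetry, $\varphi\Lambda c\ge a(a-\Lambda)$. With $M=\max\{a,b\}>\Lambda$ we obtain
$$c\ge\frac{\Lambda+z_i}{\Lambda}M(M-\Lambda)\ge(M+z_i)(M-\Lambda)\ge(a+z_i)(b-\Lambda).\qquad∎$$

## 4. Proof of Lemma 1

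Allow weights $\omega_{ia}\ge0$ that depend on $i$, with no row $(\omega_{ia})_a$ equal to zero. Put $Q_a(y)=\det[\mathbf I-\mathbf C_a\operatorname{diag}(\omega_{ia}y_i)_i]$. Expanding all determinants into principal minors gives
$$\sum_{\mathcal S}\prod_a\Big(\prod_{i\in S_a}\omega_{ia}\Big)\det[x\mathbf I-\mathbf C_a(S_a)]=\Big(\prod_aQ_a(\partial)\Big)z^{[d]}\Big|_{z_i=x\sum_a\omega_{ia}} . \tag{5}$$
By (4), this polynomial is real-rooted. It has degree $d$ and a positive leading coefficient, and it is linear in each row of weights.

Fix a row, and consider the $k+1$ polynomials obtained by keeping only one of its entries. All their convex combinations are real-rooted, so they have a common interlacing. Hence one of them has largest root at most that of their sum [15]. Making this choice for $i=1,\dots,d$ in turn produces $\hat{\mathcal S}$. ∎

## 5. Proof of Lemma 2

Throughout this section, $s_0$ is larger than a suitable absolute constant. The constants implied by $O(\cdot)$ are absolute and do not depend on $s_0$. Until Section 5.5, $k$ is a variable.

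### 5.1 The potential

Let $\mathbf v_1,\dots,\mathbf v_d$ be the columns of $\mathbf V$. Put
$$\mathbf X=\mathbf I-\mathbf V\mathbf V^*/R\succ0,\qquad q(y)=\det\Big[\mathbf X+\sum_iy_i\mathbf v_i\mathbf v_i^*\Big]=\det[\mathbf X]\sum_{T\subset[d]}\det[\mathbf H(T)]\,y^T,$$
and let $q_j=\partial_jq$. Define
$$Z_k:=q(\partial)^kz^{[d]},\qquad M_{k,j}:=q_j(\partial)Z_{k-1},\qquad g_{k,j}:=M_{k,j}/Z_k .$$

These objects have a probabilistic meaning. Choose disjoint sets $T_1,\dots,T_k$ with probability proportional to $z^U\prod_a\det[\mathbf H(T_a)]$, where $U$ is the set of uncovered indices. Then $z_i\Phi^i_{Z_k}$ is the probability that $i\in U$. The potential $g_{k,j}$ is the expected squared distance from $\mathbf X^{-1/2}\mathbf v_j$ to the span of $\{\mathbf X^{-1/2}\mathbf v_i:i\in T_1\}$.

The polynomials $Z_k$ and $M_{k,j}$ are nonzero and multi-affine, with nonnegative coefficients. Since $\sigma q+q_j$ is twisted, (4) shows that $\sigma Z_k+M_{k,j}$ is real stable. By Lemma 3, the function $g_{k,j}$ is positive, nondecreasing and concave on $(0,\infty)^d$.

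Commuting $q(\partial)^k$ past $z_i$ gives
$$Z_k=z_i\,\partial_iZ_k+k\,\partial_iM_{k,i}. \tag{6}$$
The ratio $\partial_iM_{k,i}/\partial_iZ_k$ is the limit of $g_{k,i}$ as $z_i\to\infty$, so it is at least $g_{k,i}$. Therefore
$$\Phi^i_{Z_k}(z)\le\frac1{z_i+k\,g_{k,i}(z)}\qquad(z>0). \tag{7}$$

**Lemma 6.** *There is an absolute constant $K$ with the following property. Let $k\ge1$, $s:=R-k\ge s_0$ and $t\in[s+1,s+2]$. If $g_{k,j}(t\mathbf 1)\ge1$ for all $j$, then*
$$g_{k+1,j}\big((t-1+Ks^{-3/2})\mathbf 1\big)\ge1\qquad\text{for all }j.$$

We prove Lemma 6 in Sections 5.2–5.4, where its hypotheses remain in force. Set
$$L=s^{1/4},\qquad\eta=\frac{L+5}{s},\qquad\mu=\frac1{R(1-\eta)} .$$

For $J\subset[d]$, let $D_J=\prod_{i\notin J}(1+\partial_{z_i}\partial_{y_i})$. Define
$$W_J:=D_J[Z_k(z)q(y)],\qquad h^{\rm old}_{J,j}:=\frac{D_J[M_{k,j}(z)q(y)]}{W_J},\qquad h^{\rm new}_{J,j}:=\frac{D_J[Z_k(z)q_j(y)]}{W_J}.$$
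For either ratio $h$, the polynomial $(\sigma+h)W_J$ is twisted. So $h$ is nondecreasing in $z$ and nonincreasing in $y$ on any box where $W_J\neq0$. Moreover,
$$h^{\rm old}_{\emptyset,j}(z,0)=h^{\rm new}_{\emptyset,j}(z,0)=g_{k+1,j}(z).$$

### 5.2 An upper bound and a zero-free box

**Lemma 7.** *(a) If $z>0$ and $z_i\le t$ for all $i\ne j$, then*
$$g_{k+1,j}(z)\le\Gamma:=\frac{R(s+2)}{(R-1)(s-2)}.$$
*Here $\Gamma=1+O(1/s)$ and $\Gamma\le2$.*

*(b) $W_\emptyset>0$ on the box $\mathcal Q:=\{(z,y):\ |z_i-t|<\frac t2,\ |y_i|<\frac1{4R}\text{ for all }i\}$.*

*Proof.* For $0<\varphi\le1/R$ we have $\mathbf X+\varphi\mathbf V\mathbf V^*\succeq\varphi R\,\mathbf I$. So at $u=\varphi(\mathbf 1-\mathbf e_j)$, the matrix defining $q(u)$ is at least $\varphi(R-1)\mathbf I$.

(a) Apply Lemma 5 to $p=q^{k+1}$, with all $z_i=t$ and
$$\varphi=\frac{s-2}{R(s+2)},\qquad\Lambda=\frac{k+1}{\varphi(R-1)}=(k+1)\Gamma .$$
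This is allowed because $\varphi(\Lambda+t)\le\frac{k+1}{R-1}+\frac{s-2}R\le1$. Taking $I=[d]\setminus\{j\}$ gives
$$(k+1)\frac{\partial_jM_{k+1,j}}{\partial_jZ_{k+1}}(t\mathbf 1)=\Phi^j_{p_I}(0)\le(k+1)\Gamma .$$
The monotonicity of $g_{k+1,j}$ now proves (a).

(b) Fix $(z,y)\in\mathcal Q$, and put $p(u)=q(y+u)q(u)^k$. Then $W_\emptyset(z,y)=p_{[d]}(0)$.

Take $\varphi=\frac1{2R}$. At $u=\varphi(\mathbf 1-\mathbf e_j)$, the matrix defining $q(y+u)$ is at least $(\frac14-\frac1{2R})\mathbf I$. We may therefore take $\varphi\Lambda=\frac{k+2}{R-2}$. For $s\ge22$,
$$\varphi(\Lambda+z_i)\le\frac{k+2+\frac34(s+2)}{R-2}\le1,$$
so Lemma 5 applies. ∎

### 5.3 Two comparison lemmas

Let $\mathcal R:=\{(z,y):z\ge(t-L-5)\mathbf 1,\ y\ge0\}$. We first show that
$$\partial_{z_i}W_J\le\mu W_J\quad\text{on }\mathcal R,\qquad\text{for all }J\text{ and }i. \tag{8}$$

Replace $\mathbf X$ by $\mathbf X+u\mathbf I$ in the factor $q(y)$ of $W_J$, and regard $u$ as one more $y$-variable. The resulting polynomial $W^{(u)}$ is twisted, and it is positive for $u\ge0$. By Lemma 3(a), $\partial_{z_i}\log W^{(u)}$ is nondecreasing in $u$. Also $u^{-m}W^{(u)}\to Z_k$ coefficientwise as $u\to\infty$. Hence $\partial_{z_i}W_J/W_J\le\Phi^i_{Z_k}(z)$.

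On $\mathcal R$ we have $z\ge(1-\eta)t\mathbf 1$. Since $g_{k,i}$ is positive, nondecreasing and concave, $g_{k,i}(z)\ge1-\eta$. Now (7) and $t+k\ge R$ give (8).

**Local coefficients.** Fix $i\in J$, a base point $(z^0,y^0)\in\mathcal R$, and one of the ratios $h=h^{\rm old}_{J,j}$ or $h=h^{\rm new}_{J,j}$. At the point $(z^0+\xi\mathbf e_i,\,y^0+\xi'\mathbf e_i)$, write
$$(\sigma+h)W_J=\sum_{e,f\in\{0,1\}}p_{ef}\,(\sigma+h_{ef})\,\xi^e\xi'^f . \tag{9}$$
All four $p_{ef}$ are positive. Monotonicity of $h$, and (8) with $\xi'\to\infty$, give
$$h_{01}\le h_{00}\le h_{10},\qquad h_{01}\le h_{11}\le h_{10},\qquad p_{11}\le\mu\,p_{01}. \tag{10}$$
Since (9) is twisted, for every real $\sigma$ we have
$$p_{00}p_{11}(\sigma+h_{00})(\sigma+h_{11})\ge p_{10}p_{01}(\sigma+h_{10})(\sigma+h_{01}). \tag{11}$$
In particular, $p_{00}p_{11}\ge p_{10}p_{01}$.

**Lemma 8.** *If $(z,y)\in\mathcal R$ and $y\ge\mu\mathbf 1_J$, then both $h^{\rm old}_{J,j}(z,y)$ and $h^{\rm new}_{J,j}(z,y)$ are at most $g_{k+1,j}(z)$.*

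*Proof.* By monotonicity we may take $y=\mu\mathbf 1_J$. It suffices to show that deleting one element $i$ from $J$ does not decrease the value.

Use the base point $(z,\mu\mathbf 1_{J\setminus\{i\}})$. The values before and after the deletion are
$$\frac{p_{00}h_{00}+\mu p_{01}h_{01}}{p_{00}+\mu p_{01}}\qquad\text{and}\qquad\frac{p_{00}h_{00}+p_{11}h_{11}}{p_{00}+p_{11}} .$$
By (10), the first is at most the second. ∎

**Lemma 9.** *There is an absolute constant $K_1$ such that the following holds with $\varepsilon:=K_1\eta/R$. If $(t-L)\mathbf 1\le z\le t\mathbf 1$, then*
$$h^{\rm new}_{J,j}(z,\mu\mathbf 1_J)\ge h^{\rm new}_{\emptyset,j}(z-5\cdot\mathbf 1_J,\ \varepsilon\mathbf 1_J).$$

*Proof.* For $I\subset J$, put
$$F(I)=h^{\rm new}_{I,j}\big(z-5\cdot\mathbf 1_{J\setminus I},\ \mu\mathbf 1_I+\varepsilon\mathbf 1_{J\setminus I}\big).$$
We must prove $F(J)\ge F(\emptyset)$. It suffices to prove $F(I)\ge F(I')$ for $i\in I$ and $I'=I\setminus\{i\}$.

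Use (9) for $h^{\rm new}_{I,j}$ at the base point
$$z^0=z-5\cdot\mathbf 1_{J\setminus I'},\qquad y^0=\mu\mathbf 1_{I'}+\varepsilon\mathbf 1_{J\setminus I}.$$
Then $F(I)$ and $F(I')$ are weighted averages of $(h_{00},h_{10},h_{01},h_{11})$. Their weights are proportional to
$$(p_{00},\ 5p_{10},\ \mu p_{01},\ 5\mu p_{11})\qquad\text{and}\qquad(p_{00},\ 0,\ \varepsilon p_{01},\ p_{11}),$$
respectively.

*Step 1: the sizes of the weights.* Evaluate $h^{\rm new}_{I',i}$ and $h^{\rm old}_{I',i}$ at $(z^0+\xi\mathbf e_i,y^0)$, and let $\xi\to\infty$. The first tends to $p_{11}/p_{10}$. By (6), the second tends to $(p_{00}/p_{10}-z^0_i)/k$. By Lemmas 8 and 7(a), both limits are at most $\Gamma$.

Put $\varphi=p_{10}/p_{00}$, $\varphi'=p_{11}/p_{01}$ and $\psi=p_{01}/p_{00}$. Using (10) and $p_{00}p_{11}\ge p_{10}p_{01}$, we get
$$\psi\le\Gamma\le2,\qquad\frac1{t+k\Gamma}\le\varphi\le\varphi'\le\mu .$$
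Thus each of $\varphi,\varphi',\mu$ equals $(1+O(\eta))/R$.

*Step 2: the values.* Put
$$a=h_{10}-h_{00}\ge0,\qquad b=h_{00}-h_{01}\ge0,\qquad c=h_{11}-h_{00}\in[-b,a].$$
If $b>0$, take $\sigma=-h_{00}-b$ in (11). This gives
$$\varphi'c\le2\varphi a-(2\varphi-\varphi')b .$$
The same inequality holds if $b=0$, because $c\le a$ and $\varphi'\le2\varphi$.

*Step 3: the comparison.* The total weight for $F(I)$ lies between $p_{00}$ and $\frac54p_{00}$. Since $c\ge-b$,
$$F(I)-h_{00}\ge4\varphi a-\mu(1+5\mu)\,\psi b .$$
By Step 2 and $\psi\le2$,
$$F(I')-h_{00}=\frac{\psi(\varphi'c-\varepsilon b)}{1+\psi(\varepsilon+\varphi')}\le4\varphi a-\frac{2\varphi-\varphi'+\varepsilon}{1+2(\varepsilon+\mu)}\,\psi b .$$
It therefore suffices that
$$2\varphi-\varphi'+\varepsilon\ge\mu(1+5\mu)(1+2\varepsilon+2\mu).$$
Provided that $\varepsilon\le1/R$, both $2\varphi-\varphi'$ and the right side equal $(1+O(\eta))/R$, because $1/R\le\eta$. So a large absolute $K_1$ works. The proviso then holds once $s_0$ is large. ∎

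### 5.4 Proof of Lemma 6

**Step 1: a probability measure.** For a multi-affine polynomial $f$, define its continuation below the cutoff $t-L$ by
$$\tilde f(u):=f\big(\max\{u,(t-L)\mathbf 1\}\big)\,\exp\Big(-\mu\sum_i(t-L-u_i)_+\Big),$$
where the maximum is coordinatewise. For $\mathbf x\in\mathbb C^m$, put
$$\zeta_i=|\mathbf v_i^*\mathbf x|^2,\qquad J=\{i:\zeta_i>L\},\qquad z_i=t-\min\{\zeta_i,L\}.$$
At the point $t\mathbf 1-\zeta$, the derivative $\partial_i$ acts on $\tilde f$ as multiplication by $\mu$ when $i\in J$. Hence, for almost every $\mathbf x$,
$$\big(q(\partial)\tilde f\big)(t\mathbf 1-\zeta)=e^{-\mu\sum_i(\zeta_i-L)_+}\,D_J[f\,q](z,\mu\mathbf 1_J).$$
The same identity holds with $q_j$ in place of $q$.

By Lemma 4 applied to $\tilde Z_k$, the positive function
$$\frac{W_J(z,\mu\mathbf 1_J)}{\pi^mZ_k(t\mathbf 1)}\,\exp\Big(-\mathbf x^*\mathbf X\mathbf x-\mu\sum_i(\zeta_i-L)_+\Big)$$
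is a probability density on $\mathbb C^m$. Let $\mathbb E$ denote its expectation. Write $h_j^{\rm old}$ and $h_j^{\rm new}$ for the two ratios evaluated at the random data $J$ and $(z,\mu\mathbf 1_J)$.

Lemma 4 applied to $\tilde M_{k,j}$ gives $\mathbb E\,h^{\rm old}_j=g_{k,j}(t\mathbf 1)\ge1$. By Lemma 8,
$$\mathbb E\,g_{k+1,j}(z)\ge1. \tag{12}$$
By Lemmas 8 and 7(a), we also have $0\le h_j^{\rm new}\le2$.

**Step 2: the law of the shifts.** Add a vector $\mathbf v_0=\mathbf v_j$, which replaces $q$ by $q+y_0q_j$. Apply Lemma 4 to $\tilde Z_k(u)\phi(-u_0)$ at the point $(t\mathbf 1,0)$. We obtain
$$\mathbb E\,\phi(\zeta_j)=\phi(0)+\mathbb E\big[\phi'(\zeta_j)\,h_j^{\rm new}\big]$$
for every bounded, continuous, piecewise $C^1$ function $\phi$ on $[0,\infty)$ with bounded derivative.

Take $\phi(u)=e^{\min\{u,L\}/2}$. Since $h_j^{\rm new}\le2$, we get $\mathbb E\,\phi(\zeta_j)\le1+\mathbb E[\phi(\zeta_j);\zeta_j<L]$. Therefore
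$$\mathbb P(j\in J)\le e^{-L/2}. \tag{13}$$
Next take $\phi(u)=\min\{u,L\}$. This gives
$$t-\mathbb E\,z_j=\mathbb E\big[h^{\rm new}_j;\ \zeta_j<L\big]\ge\mathbb E\,h^{\rm new}_j-2e^{-L/2}. \tag{14}$$

**Step 3: the cost of the cutoff.** Let $h=h^{\rm new}_{\emptyset,j}$. By Lemma 7(b), its denominator is positive on $\mathcal Q$. The function $h$ is itself positive on $\mathcal Q$, because it is nonincreasing in $y$ and positive for $y\ge0$.

So Lemma 3(c) applies to $h$ in the coordinates $2(z_i-t)/t$ and $-4Ry_i$. The value at the centre is at most $2$. The points $(z,0)$ and $(z-5\cdot\mathbf 1_J,\varepsilon\mathbf 1_J)$ have all coordinates $O(\eta)$. Together with Lemma 9, this gives
$$h_j^{\rm new}\ge h(z-5\cdot\mathbf 1_J,\varepsilon\mathbf 1_J)\ge g_{k+1,j}(z)-\sum_{i\in J}\rho_i-O(\eta^2),$$
where $\rho_i=(5\,\partial_{z_i}h-\varepsilon\,\partial_{y_i}h)(t\mathbf 1,0)$.

The numbers $\rho_i$ are nonnegative and nonrandom, and $\sum_{i=1}^d\rho_i=O(\eta)$ by Lemma 3(c). Taking expectations and using (12) and (13), we find
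$$\mathbb E\,h^{\rm new}_j\ge1-O(e^{-L/2}+\eta^2)=1-O(s^{-3/2}).$$

**Step 4: Jensen's inequality.** By Step 3 and (14), there is an absolute $K$ such that $\mathbb E\,z\le(t-1+Ks^{-3/2})\mathbf 1$. Monotonicity, concavity and (12) now give
$$g_{k+1,j}\big((t-1+Ks^{-3/2})\mathbf 1\big)\ge g_{k+1,j}(\mathbb E\,z)\ge\mathbb E\,g_{k+1,j}(z)\ge1.\qquad∎$$

### 5.5 The uncovered columns

Fix $s_0$ so large that, in addition, $K\sum_{s>s_0}s^{-3/2}\le1$. The induction starts from
$$g_{1,j}(R\mathbf 1)=\frac{q_j(\mathbf 1/R)}{q(\mathbf 1/R)}=\|\mathbf v_j\|^2=1 .$$
Apply Lemma 6 for $s=R-1,\dots,s_0+1$. The total loss is at most $1$, so $t$ stays in $[s+1,s+2]$.

From now on $k=R-s_0$ and $t=s_0+2$. We have $g_{k,j}(t\mathbf 1)\ge1$ for all $j$. By (7),
$$\Phi^j_{Z_k}(t\mathbf 1)\le1/R\qquad\text{for all }j. \tag{15}$$

To bring in the part $S_0$ we use the barrier argument of Anari and Oveis Gharan [1]. Define multi-affine real stable polynomials by
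$$P_0(z,w)=Z_k(z)\det\Big[\mathbf I+\sum_iw_i\mathbf v_i\mathbf v_i^*\Big],\qquad P_i=\big(1-\tfrac18\partial_{z_i}\partial_{w_i}\big)P_{i-1}.$$
Let $\mathbf f_i=(\mathbf e_i,\mathbf e_i/R)$, $u_0=(t\mathbf 1,-\frac1{2R}\mathbf 1)$ and $u_i=u_{i-1}+\frac12\mathbf f_i$. We claim that
$$u_i\in\operatorname{Ab}(P_i)\qquad\text{and}\qquad\partial_{\mathbf f_j}\log P_i(u_i)\le3/R\quad\text{for all }j.$$
For $i=0$ this follows from (15) and $\mathbf I-\mathbf V\mathbf V^*/(2R)\succeq\frac12\mathbf I$.

For the induction step, put $\Phi=\partial_{\mathbf f_i}\log P_{i-1}$ and $\Psi=\partial_{\mathbf f_j}\log P_{i-1}$, and let a prime denote $\partial_{\mathbf f_i}$. Since $P_{i-1}$ is multi-affine, $P_i=P_{i-1}-\frac R{16}P_{i-1}''$. By (B1), at all points $u\ge u_{i-1}$,
$$\frac{P_i}{P_{i-1}}=1-\frac R{16}(\Phi^2+\Phi')\ge1-\frac9{16R}\ge\frac34 .$$
Thus $u_i\in\operatorname{Ab}(P_i)$. Also $\Psi'\le0\le\Psi''$, so at $u_i$,
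$$\partial_{\mathbf f_j}\log P_i=\Psi-\frac{\frac R{16}(2\Phi\Psi'+\Psi'')}{P_i/P_{i-1}}\le\Psi-\tfrac12\Psi'\le\Psi(u_{i-1})\le\frac3R .$$
This proves the claim.

In particular, the polynomial
$$Y(z):=P_d(z,0)=\det\Big[\mathbf I-\tfrac18\sum_i\partial_i\,\mathbf v_i\mathbf v_i^*\Big]Z_k(z)$$
is positive for $z\ge(s_0+3)\mathbf 1$. Expanding into principal minors as in (5) gives
$$\sum_{\mathcal S}p_{\mathcal S}(x)=\det[\mathbf X]^{-k}\;Y\Big(\big(k(x-\theta)+\tfrac{x+\kappa}8\big)\mathbf 1\Big).$$
For $x\ge0$, the scalar multiplying $\mathbf 1$ is at least $\kappa/8-k\theta=s_0+3$. So the sum has no nonnegative root, and Lemma 2 is proved. ∎

## 6. Proofs of Theorems A and B

We use the following theorem of Leake and Ravichandran [13, Theorem 1.4]. Let $p\ge2$ be an integer and let $0<\delta\le(1-1/p)^2$. Then every positive semidefinite contraction with diagonal entries at most $\delta$ has a $p$-partition whose principal submatrices have norm at most
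$$\Big(\sqrt{\tfrac1p-\tfrac\delta{p-1}}+\sqrt\delta\Big)^2 .$$

**Proof of Theorem A.** Rescaling $\mathbf G$ to have unit diagonal does not increase its norm, and a lower bound for the rescaled matrix passes to $\mathbf G$. So we may write $\mathbf G=\mathbf V^*\mathbf V$, where $\mathbf V$ has unit columns. Put
$$C=400(s_0+4),\qquad\Delta=r-B\ge C,\qquad R=\lceil B+\Delta/4\rceil,\qquad\theta=\frac{\Delta}{800r}.$$
Then $\max\{B,s_0\}<R\le r$. Lemmas 1 and 2 give a partition $(S_0,\dots,S_k)$ with
$$\mathbf G(S_0)\preceq\kappa\mathbf I,\qquad\mathbf H(S_a)\succeq\theta\mathbf I\quad(1\le a\le k).$$
We have $\mathbf G\succeq(1-B/R)\mathbf H$ and $1-B/R\ge\Delta/(4r)$. Hence $\mathbf G(S_a)\succeq\frac{\Delta^2}{3200r^2}\mathbf I$ for $1\le a\le k$.

Now apply the theorem quoted above to $\mathbf I-\mathbf G(S_0)/\kappa$, with $\delta=1-1/\kappa$ and $p=\lceil25\kappa\rceil$. Here $\frac1p-\frac\delta{p-1}\le\frac1{\kappa p}$. So each resulting part $T\subset S_0$ satisfies
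$$\mathbf G(T)\succeq\Big(1-\frac1p-2\sqrt{\kappa/p}\Big)\mathbf I\succeq\tfrac12\mathbf I .$$
The total number of parts is
$$k+p\le R+200(s_0+3)+200k\theta+1\le B+\frac\Delta2+200(s_0+3)+2\le r.\qquad∎$$

**Proof of Theorem B.** (i) The $j$-th diagonal entry of $(\mathbf A^{\mathrm T}\mathbf A)^{-1}$ is the reciprocal of the squared distance from $\mathbf a_j$ to the span of the other columns. Hence
$$\mathbf G=\frac{(\mathbf A^{\mathrm T}\mathbf A)^{-1}-\lambda_1^{-1}\mathbf I}{\alpha^{-1}-\lambda_1^{-1}}$$
satisfies the hypotheses of Theorem A with $B=1/(1-\beta)$. By (3), every nonempty $S$ satisfies
$$\operatorname{err}(S)=\frac{\|\mathbf A\|_2^2}{1+c_{\mathbf A}\lambda_{\min}(\mathbf G(S))}.$$
It remains to note that
$$\gamma_r=\frac{(1-B/r)^2}{\big(\sqrt{1-1/r}+\sqrt{(B-1)/r}\big)^2}\le2\Big(1-\frac Br\Big)^2 .$$

(ii) We have $\operatorname{err}(S)=\min_{\mathbf Y}\|\mathbf A-\mathbf A_{S^C}\mathbf Y\|_2^2$, so appending the rows $\sqrt\nu\,\mathbf I_d$ to $\mathbf A$ does not decrease the error. Applying (3) to the enlarged matrix gives
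$$\operatorname{err}(S)\le\frac{\nu B_\nu}{\lambda_{\min}(\mathbf G(S))},\qquad\mathbf G:=\nu B_\nu(\mathbf A^{\mathrm T}\mathbf A+\nu\mathbf I)^{-1}.$$
This $\mathbf G$ has norm at most $B_\nu$ and diagonal entries at least $B_\nu(1-\tau)=1$. Apply Theorem A. ∎

Finally we verify the sharpness claims.

**Proposition 10.** *Let $r$ be a positive integer. In each case below, some real matrix $\mathbf G$ satisfying the hypotheses on $\mathbf G$ in Theorem A has the stated property.*

*(a) If $r<B$, every $r$-partition has a part $S$ with $\mathbf G(S)$ singular.*

*(b) If $2\le B<r$, every $r$-partition has a part $S$ with $\lambda_{\min}(\mathbf G(S))\le12(1-B/r)^2$.*

*Proof.* Take $B'\in(1,B)$ close to $B$. Let $\mathbf W$ be an $m\times d$ standard Gaussian matrix with $d=\lfloor B'm\rfloor$, and let $m\to\infty$. Put
$$\mathbf G=B\,\mathbf W^{\mathrm T}(\mathbf W\mathbf W^{\mathrm T})^{-1}\mathbf W .$$
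The diagonal entries of $\mathbf G/B$ are beta variables that concentrate exponentially at $1/B'$. So $\mathbf G$ satisfies the hypotheses with probability tending to $1$.

Every $r$-partition has a part with at least $d/r$ elements. Since $\mathbf G$ has rank $m$, choosing $B'>r$ proves (a).

For (b), fix $\delta>0$ and a set $S$ of size $\lceil d/r\rceil$. By the Marchenko–Pastur law, a positive proportion of the singular values of $\mathbf W_S/\sqrt m$ lie within $\delta$ of $1-\sqrt{B'/r}$. Lipschitz spectral averages concentrate at speed $m^2$ [11]. Hence the probability that no singular value lies within $2\delta$ of this point is $e^{-\Omega(m^2)}$. A union bound covers all of the at most $2^d$ sets $S$.

With probability tending to $1$, we also have $\lambda_{\min}(\mathbf W\mathbf W^{\mathrm T})\ge((\sqrt{B'}-1)^2-o(1))m$. Therefore all such $S$ satisfy
$$\lambda_{\min}(\mathbf G(S))\le\frac{B\,(1-\sqrt{B'/r}+2\delta)^2}{(\sqrt{B'}-1)^2}+o(1).$$
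For $B\ge2$ we have $B/(\sqrt B-1)^2<12$, and also $1-\sqrt{B/r}\le1-B/r$. Taking $B'$ close to $B$ and $\delta$ small proves (b). ∎

## References

1. N. Anari and S. Oveis Gharan. The Kadison–Singer problem for strongly Rayleigh measures and applications to asymmetric TSP. arXiv:1412.1143.
2. B. G. Bodmann, P. G. Casazza, V. I. Paulsen and D. Speegle. Spanning and independence properties of frame partitions. arXiv:1004.2446.
3. J. Borcea and P. Brändén. Multivariate Pólya–Schur classification problems in the Weyl algebra. *Proc. London Math. Soc.* 101 (2010), 73–104.
4. M. Bownik. Selector form of Weaver's conjecture, Feichtinger's conjecture, and frame sparsification. arXiv:2405.18235.
5. M. Bownik, P. G. Casazza, A. W. Marcus and D. Speegle. Improved bounds in Weaver and Feichtinger conjectures. arXiv:1508.07353.
6. J.-F. Cai, Zhiqiang Xu and Zili Xu. Interlacing polynomial method for the column subset selection problem. *Int. Math. Res. Not.* (2024), no. 9, 7798–7819.
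7. Zili Xu, joint work with J.-F. Cai and Zhiqiang Xu. Asymptotically sharp bound for the column subset selection problem. Talk at the 6th Young Scholar Symposium, East Asia Section of the Inverse Problems International Association, May 2023.
8. P. G. Casazza, M. Fickus, D. Mixon and J. C. Tremain. Concrete constructions of non-pavable projections. arXiv:1005.2164.
9. X. Chen and B. Liu. Explicit bounds for restricted invertibility with prescribed group cardinalities. arXiv:2610.15583.
10. L. Gårding. An inequality for hyperbolic polynomials. *J. Math. Mech.* 8 (1959), 957–965.
11. A. Guionnet and O. Zeitouni. Concentration of the spectral measure for large matrices. *Electron. Commun. Probab.* 5 (2000), 119–136.
12. A. Jadbabaie, A. Saberi and S. Sra. Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time. arXiv:2609.23855.
13. J. Leake and M. Ravichandran. Mixed determinants and the Kadison–Singer problem. arXiv:1609.04195.
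14. E. H. Lieb and A. D. Sokal. A general Lee–Yang theorem for one-component and multicomponent ferromagnets. *Comm. Math. Phys.* 80 (1981), 153–179.
15. A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182 (2015), 327–350.
16. A. D. Scott and A. D. Sokal. Complete monotonicity for inverse powers of some combinatorially defined polynomials. *Acta Math.* 213 (2014), 323–392.
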